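# Accuracy and Transmitted Information of Calibrated Classifiers: A Short Proof of the Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** metacognition, transmitted information, Fano's inequality, systematic sampling, group decisions

## ABSTRACT

Equally accurate classifiers can transmit different amounts of information. Meyen et al. (2025) state the exact range for calibrated classifiers that predict the most probable of finitely many labels with a known prior. We give a short, self-contained proof of this theorem, including attainment of both bounds for every prior and every feasible accuracy. The upper bound follows from concavity of entropy and one chord of $x\log x$. It is attained by observing a uniform random number modulo the accuracy. The lower bound follows from exchanging two entries of the confidence vector and applying Gibbs' inequality once. The proof needs no optimality conditions, majorization theory, or iterative construction. We also give a short proof of the accompanying accuracy bounds for optimally combined, conditionally independent binary classifiers.

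## INTRODUCTION

A rater who knows which of their answers are guesses tells us more than an equally accurate rater who does not. Dayan (2023) proposed measuring this aspect of metacognition with information theory. Meyen et al. (2025) normalized his measure by the smallest and largest information that a calibrated classifier can transmit at a given accuracy. Their Theorem 6, which contains their binary Theorem 3, states these two extremes. It is the main theorem that we reprove here.

Both bounds have a long history. The upper bound goes back to Kovalevsky (1968) and Tebbe and Dwyer (1968), and was rediscovered by Feder and Merhav (1994). Hledík et al. (2019) refined it and constructed extremal classifiers by repeated local improvements. The lower bound is the rate-distortion function of Erokhin (1958; see also Berger, 1971). It was later studied as a sharpened Fano inequality (Ho & Verdú, 2010) and generalized through majorization (Sakai, 2020).

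Our contribution is a simpler proof. Each inequality takes one displayed chain, and each extremal classifier is given by a formula. After fixing the setting, we show the two extremal classifiers in an example and prove the theorem. We then treat the group bounds (Theorem 8 of Meyen et al., 2025) and close by comparing our steps with earlier arguments.

## SETTING AND NOTATION

A classifier responds to a true label $Y$ with a prediction $\hat Y$ and a confidence vector $C=(C_1,\dots,C_L)$. We use the setting of Meyen et al. (2025) and number the labels by decreasing prior, as their formula for the lower bound requires.

**Assumption 1 (Finite Known Prior).** $Y\in\{1,\dots,L\}$ with $L\ge2$, and $p_y=P(Y=y)$ satisfies $p_1\ge\dots\ge p_L$.

**Assumption 2 (Calibration).** $C_y=P(Y=y\mid \hat Y,C)$ for all $y$.

**Assumption 3 (Bayes Predictions).** $C_{\hat Y}=\max_y C_y$.

We write $a=P(\hat Y=Y)$ for the accuracy and $\mathrm{info}=I(Y;\hat Y,C)$ for the transmitted information. Logarithms are to base 2, and $H(c)=\sum_y c_y\log(1/c_y)$, where terms with $c_y=0$ vanish.

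The main proof uses three textbook facts (Cover & Thomas, 2006, Chapter 2). The function $x\log x$ is convex. The entropy $H$ is concave. Any two probability vectors $c$ and $v$ satisfy Gibbs' inequality, $H(c)\le\sum_y c_y\log(1/v_y)$.

### Classifiers Are Random Vectors With Mean $p$

**Proposition 1.** *(Performance in terms of confidence)* Under Assumptions 1–3,

$$E[C]=p,\qquad a=E[\max_y C_y]\ge p_1,\qquad \mathrm{info}=H(p)-E[H(C)].$$

Conversely, every distribution on probability vectors with mean $p$ is the confidence distribution of such a classifier.

*Proof.* Given the response, $Y$ has distribution $C$. Averaging over responses gives the three identities, and $a\ge E[C_1]=p_1$. For the converse, draw $C$, draw $Y$ from $C$, and let $\hat Y$ be the first index at which $C$ is largest. □

## AN EXAMPLE WITH FOUR LABELS

Let $p=(0.4,0.3,0.2,0.1)$ and $a=0.45$.

For the most informative classifier, cut $[0,1)$ into consecutive intervals of lengths $p_1,\dots,p_4$. A uniform random point selects the label, but the classifier sees the point only modulo $0.45$. Two or three equally probable labels then remain:

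| Observed remainder | $[0,0.1)$ | $[0.1,0.25)$ | $[0.25,0.4)$ | $[0.4,0.45)$ |
|---|---|---|---|---|
| Remaining labels | 1, 2, 4 | 1, 2 | 1, 3 | 2, 3 |
| Probability | 0.3 | 0.3 | 0.3 | 0.1 |

The accuracy is $0.3/3+0.7/2=0.45$, and the transmitted information is about $0.67$ bit.

The least informative classifier reports $(0.45,0.25,0.2,0.1)$ with probability $3/4$. Otherwise it reports the same vector with the first two entries exchanged. It has the same prior and accuracy but transmits only about $0.03$ bit. We now show that these two constructions are extremal in general.

## ACCURACY CONFINES THE TRANSMITTED INFORMATION

**Theorem 2.** *(Tight information bounds; Theorem 6 of Meyen et al., 2025)* Fix the prior $p$ and an accuracy $a\in[p_1,1]$. Among classifiers with this prior and accuracy that satisfy Assumptions 1–3,

$$\max\mathrm{info}=H(p)-\frac{\left(\frac1{m_1}-a\right)\log m_2+\left(a-\frac1{m_2}\right)\log m_1}{\frac1{m_1}-\frac1{m_2}},\tag{1}$$

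where $m_1=\lfloor1/a\rfloor$ and $m_2=m_1+1$, and

$$\min\mathrm{info}=\sum_{y=1}^{m_3}p_y\log\frac1{p_y}-a\log\frac1a-(q-a)\log\frac{m_3-1}{q-a},\tag{2}$$

where $m_3$ is the largest $m\in\{2,\dots,L\}$ with $p_m\ge\frac{p_1+\dots+p_m-a}{m-1}$, and $q=p_1+\dots+p_{m_3}$.

The index $m_3$ exists because $m=2$ qualifies when $a\ge p_1$. The last term of (2) is read as $0$ if $q=a$. By Proposition 1, it suffices to find the extremes of $E[H(C)]$.

### Proof of the Upper Bound

Let $Ax-B$ be the line that meets $x\log x$ at $m_1$ and $m_2$. Thus $A=m_2\log m_2-m_1\log m_1$ and $B=m_1m_2\log(m_2/m_1)$, and the fraction in (1) equals $A-Ba$. No integer lies strictly between $m_1$ and $m_2$, so convexity gives

$$n\log n\ge An-B\quad\text{for all integers }n\ge1,\text{ with equality at }m_1\text{ and }m_2.\tag{3}$$

*The inequality.* Sort a probability vector so that $c_1\ge\dots\ge c_L$, and put $d_n=c_n-c_{n+1}\ge0$ with $c_{L+1}=0$. Then $c$ is the mixture, with weights $nd_n$, of the uniform distributions on $\{1,\dots,n\}$. Hence

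$$\begin{aligned}
H(c)&\ge\sum_n d_n\,n\log n&&\text{(concavity of }H)\\
&\ge\sum_n d_n(An-B)&&\text{(by (3))}\\
&=A-B\max_y c_y&&\left(\textstyle\sum_n nd_n=1,\ \sum_n d_n=c_1\right).
\end{aligned}$$

Taking expectations gives $E[H(C)]\ge A-Ba$.

*Attainment.* Cut $[0,1)$ into half-open intervals of lengths $p_1,\dots,p_L$. Let $U$ be uniform on $[0,1)$ and let $Y$ be the index of its interval. The classifier reports the posterior of $Y$ given

$$X=U\bmod a.$$

Given $X$, the point $U$ is uniform on the $N$ points $X,X+a,X+2a,\dots$ that lie below $1$. Since $m_1a\le1<m_2a$, we have $N\in\{m_1,m_2\}$. No interval is longer than $a$, so these points have different labels and $C$ is uniform on $N$ labels. The accuracy is therefore

$$E[1/N]=P(U=X)=P(U<a)=a.$$

Equality in (3) gives $E[H(C)]=E[\log N]=E[A-B/N]=A-Ba$. □

The decomposition into uniform distributions is classical and is also the first step of Hledík et al. (2019, Proposition 1). The chord (3) replaces their second step, an exchange procedure. The construction with $U\bmod a$ borrows the device of systematic sampling (Madow, 1949), known in scheduling as the wrap-around rule (McNaughton, 1959).

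### Proof of the Lower Bound

If $a=1$, then $C$ is almost surely a point mass and $\mathrm{info}=H(p)$, which is (2) with $m_3=L$. Let $a<1$. Labels of prior zero never satisfy the condition defining $m_3$, so we may delete them. Write $m=m_3$ and define

$$t=\frac{q-a}{m-1},\qquad v=(a,\underbrace{t,\dots,t}_{m-1},p_{m+1},\dots,p_L).$$

The condition defining $m_3$ says $t\le p_m$. If $m<L$, its failure at $m+1$ says $mp_{m+1}<q+p_{m+1}-a$, that is, $p_{m+1}<t$. So $v$ is a positive probability vector with largest entry $a$, and the right side of (2) is $H(p)-H(v)$.

*The inequality.* Obtain $C'$ from $C$ by exchanging entries $1$ and $\hat Y$. This moves the largest entry to the front and increases no other entry. Consequently, $s=E[C']$ satisfies $s_1=a$ and $s_y\le p_y$ for $y\ge2$. Now

$$\begin{aligned}
E[H(C)]=E[H(C')]&\le\sum_y s_y\log\frac1{v_y}&&\text{(Gibbs' inequality)}\\
&=H(v)+\sum_y(s_y-v_y)\log\frac t{v_y}&&\left(\textstyle\sum_y s_y=\sum_y v_y\right)\\
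&\le H(v).
\end{aligned}$$

The last step holds term by term. For $y=1$, the first factor is zero. For $2\le y\le m$, the logarithm is zero. For $y>m$, we have $s_y\le p_y=v_y<t$.

*Attainment.* If $t=a$, then $p_1=\dots=p_m=a$, so $v=p$ and the constant vector $C=p$ works. Otherwise, for $j=1,\dots,m$, let $C$ be $v$ with entries $1$ and $j$ exchanged, with probability

$$w_j=\frac{p_j-t}{a-t}\ge0.$$

These weights sum to $1$ because $q-mt=a-t$. For $y\le m$ we get $E[C_y]=t+w_y(a-t)=p_y$, and for $y>m$ we always have $C_y=p_y$. By Proposition 1, $C$ defines a classifier with prior $p$. Every value of $C$ is a permutation of $v$, so the accuracy is $a$ and $E[H(C)]=H(v)$. □

This extremal classifier is Erokhin's (1958; see also Kostina & Verdú, 2012). Rearranging posteriors before averaging them is an idea from the majorization approach (Sakai, 2020). The simplification is that a single exchange suffices, after which entries can be compared one at a time.

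### Two Labels

For $L=2$ we have $v=(a,1-a)$ and $A-Ba=2(1-a)$. Writing $H_2(x)=H((x,1-x))$, we recover Theorem 3 of Meyen et al. (2025):

$$H(p)-H_2(a)\le\mathrm{info}\le H(p)-2(1-a).$$

For $1/2<a<1$, their relative metainformation, RMI, rescales this range linearly to $[0,1]$. Let $M=\max_yC_y$. Because $H_2$ is strictly concave, $\mathrm{RMI}=0$ exactly when $M$ is almost surely constant. For the same reason, $\mathrm{RMI}=1$ exactly when $M\in\{1/2,1\}$ almost surely.

## INDIVIDUAL ACCURACIES CONFINE THE GROUP ACCURACY

Now let $Y\in\{+1,-1\}$ have priors $p_+\ge p_->0$. Consider $K$ classifiers satisfying Assumptions 2 and 3. Classifier $k$ has response $(\hat Y_k,M_k)$ and accuracy $a_k$. Its true positive and true negative rates are $a_{k\pm}=P(\hat Y_k=\pm1\mid Y=\pm1)$.

**Assumption 4 (Independent, Optimally Combined Responses).** The responses are independent given $Y$, and the group predicts a most probable label given all of them.

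**Theorem 3.** *(Tight group bounds; Theorem 8 of Meyen et al., 2025)* In this setting, under Assumption 4, fix feasible rates $a_{k\pm}$. Then

$$\max a_{\mathrm{group}}=1-\frac1{p_+^{K-1}}\prod_{k=1}^K(1-a_k),$$

$$\min a_{\mathrm{group}}=\sum_{z\in\{\pm1\}^K}\max_{y=\pm1}\;p_y\prod_{k=1}^KP(\hat Y_k=z_k\mid Y=y).$$

The maximum is attained whenever all members have $\mathrm{RMI}=1$, and the minimum whenever all have $\mathrm{RMI}=0$.

Suppose further that $p_+=1/2$, that each $M_k$ is independent of $Y$, and that members break ties by a fair coin. Then the minimum is the accuracy of confidence weighted majority voting (CWMV; Nitzan & Paroush, 1982), which predicts the sign of $\sum_k\hat Y_k\log\frac{a_k}{1-a_k}$.

*Proof of the maximum.* Let $g_k^\pm$ be the density of response $k$ given $Y=\pm1$, with respect to its unconditional distribution. Put $h_k=\min\{p_+g_k^+,\,p_-g_k^-\}$. Members and group both predict a most probable label, so their error probabilities are

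$$1-a_k=\int h_k,\qquad 1-a_{\mathrm{group}}=\int\min\Big\{p_+\prod_kg_k^+,\ p_-\prod_kg_k^-\Big\}.$$

Since $g_k^\pm\ge h_k/p_\pm$ and $p_-\le p_+$, the last integrand is at least $p_+^{1-K}\prod_kh_k$. Integration gives the bound.

Equality holds if every $M_k$ lies in $\{1/2,1\}$, which covers $\mathrm{RMI}=1$. Indeed, where some $M_k=1$, both the integrand and its bound vanish. Where all $M_k=1/2$, we have $g_k^\pm=h_k/p_\pm$ for every $k$.

To realize the given rates with such responses, put $\alpha=p_+(1-a_{k+})$ and $\beta=p_-(1-a_{k-})$. Use the following joint probabilities, drawing the responses independently given $Y$:

| $(\hat Y_k,M_k)$ | $(+1,1)$ | $(+1,\frac12)$ | $(-1,\frac12)$ | $(-1,1)$ |
|---|---|---|---|---|
| $Y=+1$ | $p_+-\alpha-\beta$ | $\beta$ | $\alpha$ | $0$ |
| $Y=-1$ | $0$ | $\beta$ | $\alpha$ | $p_--\alpha-\beta$ |

The entries are nonnegative because $\alpha+\beta=1-a_k\le p_-$ by Proposition 1.

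*Proof of the minimum.* The stated sum is the accuracy of the best rule that sees only the predictions, so the group does at least as well. Equality holds if each $M_k$ is a function of $\hat Y_k$, which covers $\mathrm{RMI}=0$. Replacing $M_k$ by $E[M_k\mid\hat Y_k]$ achieves this and preserves the rates and all assumptions.

Under the further conditions, calibration gives $0=E[Y\mid M_k]=(2M_k-1)E[\hat Y_k\mid M_k]$. Together with fair tie-breaking at $M_k=1/2$, this yields $a_{k+}-a_{k-}=E[\hat Y_k]=0$. The CWMV sum is then the posterior log odds given the predictions, so its sign is the best rule based on them. □

The inequality used for the maximum is a prior-weighted form of the standard fact that the overlap of two product distributions is at least the product of the overlaps. For equal priors, Meyen et al. (2021) obtained group bounds by a refinement argument.

Fair tie-breaking is not stated in the source theorem. It is used only for the CWMV clause, which can fail without it. Take equal priors and three members with $a_k=0.7$ and $\mathrm{RMI}=1$ who always answer $+1$ when guessing. Both bounds then equal $0.892$, whereas the CWMV accuracy for three symmetric members of accuracy $0.7$ is $0.784$.

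## DISCUSSION

### Comparison With Earlier Proofs

Theorem 2 makes four claims: two inequalities and the attainment of each. We have shortened the arguments for three of them and kept Erokhin's construction for the fourth.

For the upper inequality, the usual route first minimizes $H(c)$ at a fixed value of $\max_yc_y$ and then finds the convex envelope of the resulting piecewise curve (Feder & Merhav, 1994; see Sason & Verdú, 2018, Theorem 2, for the first step by majorization). Hledík et al. (2019) instead flatten the posteriors and repeatedly move probability between responses. Our pointwise bound is already linear in $\max_yc_y$, so it can be averaged directly.

For attainment of the upper bound, mixing uniform posteriors on $m_1$ and $m_2$ labels gives the right accuracy, but the mixture must also reproduce the prescribed prior. The procedure of Hledík et al. achieves this from a feasible starting classifier, provided one checks that it terminates. The observation $U\bmod a$ has the right prior by construction.

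For the lower inequality, the rate-distortion route introduces multipliers and verifies an optimality or dual feasibility condition for each prediction, including predictions that the optimal classifier never makes. The majorization route compares partial sums of sorted vectors and invokes Schur concavity. After one exchange of entries, we need only the single reference vector $v$ and the signs of the terms in one sum.

### Limits of the Comparison

The bounds themselves are not new, and several of the longer arguments prove more. Hledík et al. allow a prescribed confusion matrix, while Ho and Verdú (2010) and Sakai (2020) allow countably many labels. Our claim of greater simplicity concerns Theorem 2 and rests on the steps removed above. Meyen et al. (2025) describe the proofs in their supplement as simplified variants of those of Berger and of Hledík et al. We did not have access to that supplement and rely on this description.

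### Conclusion

For calibrated Bayes classifiers with finitely many labels, the extremes of transmitted information at a given prior and accuracy follow from a chord, a remainder, and an exchange of two entries. The normalization behind relative metainformation can thus be verified with convexity and Gibbs' inequality alone.
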